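# A Divergence-Free PAC-Bayesian Error Bound for Linear Time-Invariant Stochastic State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant (LTI) predictors learned from one trajectory of a stochastic state-space system with inputs, under quadratic loss and sub-Gaussian noise. Known PAC-Bayesian bounds for this problem pay for the divergence between posterior and prior, and we show that such bounds cannot beat the rate $\sqrt{KL/N}$. We prove a bound, valid for all posteriors, in which this divergence is replaced by two quantities computed from the data. For the posterior solving an explicit convex problem, the average of two draws satisfies an error bound with no divergence or dimension term. Its leading term is that of a single fixed predictor. The same posterior satisfies an oracle inequality with leading constant one and the optimal rate $KL/N$. No realizability, convexity or identifiability is assumed.

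## 1 Introduction

Stochastic LTI systems are a standard model for time series with inputs. Eringis et al. (2022) proved two PAC-Bayesian-like bounds for learning them from $N$ consecutive samples with Gaussian noise. Each holds for one fixed posterior, with probability $1-2\delta$. The first contains the term $(KL+\ln\frac1\delta)/\lambda$, where $KL$ is the Kullback–Leibler divergence from the prior. Since $\lambda$ must stay below a constant, this bound does not tend to zero. The second is at best of order $D_2/\sqrt{\delta N}$, where $D_2\ge e^{KL/2}$ is an exponentiated Rényi divergence. Petreczky et al. (2026a) obtained a KL bound of order $(\ln N)^{3/2}/\sqrt N$ for all posteriors and sub-Gaussian noise.

Theorem 4.1 below bounds the same generalization gap, from both sides and for all posteriors. Its crudest consequence is the rate $\sqrt{(KL+\ln\frac1\delta)/N}$, without logarithms of $N$. Its main use is to go below that rate. For every prior we construct a posterior $\hat\rho$ such that, with probability at least $1-\delta$,
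$$
E_{f,g\sim\hat\rho}\,\mathcal L\Big(\frac{f+g}2\Big)\le E_{f\sim\hat\rho}\hat{\mathcal L}_N(f)+2\sqrt{\frac{G\,E_{f\sim\hat\rho}\hat{\mathcal L}_N(f)\,\ln\frac6\delta}{N}}+\frac{400\,G\ln\frac6\delta+T}{N}. \tag{1}
$$
Here $\mathcal L$ and $\hat{\mathcal L}_N$ are the generalization and empirical losses, $G$ is a squared gain, and $T$ measures the transient of the predictors. The error term contains neither a divergence nor the number of parameters. This posterior also learns at the optimal rate (Theorems 4.2 and 4.3).

**Motivation.** For a model with $d$ parameters, an informative posterior typically has $KL$ of order at least $d$. A bound of order $\sqrt{KL/N}$ then needs about $d/\epsilon^2$ samples to certify accuracy $\epsilon$. With our results, about $1/\epsilon^2$ samples suffice to certify the learned predictor. About $d/\epsilon$ samples, up to a logarithm, make it $\epsilon$-optimal.

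**Related work.** Three lines of research are relevant.

**PAC-Bayesian bounds for state-space models.** Besides the papers above, the rate $1/\sqrt N$ is known for bounded noise, both for LTI systems (Eringis et al., 2023) and for stable recurrent networks (Eringis et al., 2024a). Eringis et al. (2024b) develop the Rényi bound further, with polynomial dependence on $1/\delta$. All these bounds retain a divergence from the prior. Petreczky et al. (2026a,b) also treat Lipschitz losses, nonlinear models and parameter errors, which we do not.

**Fast rates for time series.** Excess loss of order $1/N$ was obtained by Alquier et al. (2013) under uniform mixing. It was also obtained for well-specified least squares (Ziemann and Tu, 2022) and for identifiable prediction error models (Stamouli et al., 2024). Our oracle inequality allows unbounded data and misspecified, nonconvex classes with infinite memory.

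**Aggregation and localization.** We borrow several ideas from the theory for independent data.

- Our objective is the entropy-penalized $Q$-aggregation criterion (Dai et al., 2012; see also Lecué and Rigollet, 2014). Mourtada et al. (2023) give localized excess risk bounds for $Q$-aggregation.
- That mixing two predictors suffices for fast rates goes back to Audibert (2007). Midpoints are used by Kanade et al. (2024).
- Distribution-dependent priors come from Catoni (2007) and Lever et al. (2013). The divergence-free bound of the latter for Gibbs posteriors tends to zero only if $\lambda=o(N)$, whereas we take $\lambda$ proportional to $N$.
- The link between posterior variance and the generalization gap appears, in expectation, in Leung and Barron (2006) and Watanabe (2010).

To our knowledge, the high-probability bounds (1) and (7) are new. The key step is to localize at a population $Q$-aggregate whose variance weight is *half* that of the empirical one. The distance to this unknown reference is then bounded by observable quantities.

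**Outline of the paper.** Section 2 states the learning problem and Section 3 introduces the posterior. Section 4 contains the bounds and their converses, and Section 5 works out an example. The appendices contain the proofs.

## 2 Problem formulation

**Notation and terminology.** The symbols $\mathbf P$ and $\mathbf E$ refer to the data, and $E_{f\sim\rho}$ to a distribution $\rho$ on predictors. In $E_{f,g\sim\rho}$ the two draws are independent. We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix is Schur if its spectral radius is less than one.

**Data generator.** Let $\mathbf y$ be the output, $\mathbf u$ the input, and $\mathbf s=[\mathbf y^T\ \mathbf u^T]^T$. Their dimensions are arbitrary.

**Assumption 2.1.** The process $\mathbf s$ is the stationary output of
$$
\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad \mathbf s(t)=C_g\mathbf x(t)+\mathbf e_g(t),\qquad t\in\mathbb Z,
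$$
where $A_g$ is Schur and $\mathbf e_g(t)=W_g\boldsymbol\eta(t)$ for some matrix $W_g$. The vectors $\boldsymbol\eta(t)$ are i.i.d. with mean zero and identity covariance, and $\mathbf E\exp(\|\boldsymbol\eta(t)\|_2^2/\psi^2)\le2$ for some $\psi$.

We set $\kappa=1$ for Gaussian noise. Otherwise $\kappa=C_0\psi^2\ge1$, where $C_0$ is the absolute constant of Lemma B.2.

**Class of predictors.** Let $\mathbf w=\mathbf u$ or $\mathbf w=\mathbf s$. A predictor $f$ is a system
$$
\hat{\mathbf x}(t+1)=\hat A\hat{\mathbf x}(t)+\hat B\mathbf w(t),\quad \hat{\mathbf x}(0)=0,\qquad \hat{\mathbf y}_f(t|0)=\hat C\hat{\mathbf x}(t)+\hat D\mathbf w(t),
$$
where $\hat A$ is Schur and $\hat D\mathbf w(t)$ does not involve $\mathbf y(t)$. Its error has the form
$$
\mathbf y(t)-\hat{\mathbf y}_f(t|0)=\sum_{k=0}^tH_k(f)\,\mathbf s(t-k),
$$
with matrices $H_k(f)$ determined by $f$ alone.

**Assumption 2.2.** The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is indexed by a measurable space, each $H_k(f_\theta)$ is measurable in $\theta$, and
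$$
c_0=\sup_{f\in\mathcal F}\sum_{k\ge0}\|H_k(f)\|_F<\infty,\qquad c_1=\sup_{f\in\mathcal F}\sum_{k\ge0}k\|H_k(f)\|_F<\infty .
$$

The order of the predictors need not be bounded. A compact family of Schur matrices is uniformly exponentially stable, so these assumptions include those of Eringis et al. (2022). They also include the quadratic-loss setting of Petreczky et al. (2026a).

**Losses.** The empirical and generalization losses are
$$
\hat{\mathcal L}_N(f)=\frac1N\sum_{t=0}^{N-1}\|\mathbf y(t)-\hat{\mathbf y}_f(t|0)\|_2^2,\qquad
\mathcal L(f)=\mathbf E\Big\|\sum_{k\ge0}H_k(f)\mathbf s(t-k)\Big\|_2^2 .
$$
Thus $\mathcal L(f)$ is the error of prediction from the infinite past. For a distribution $\rho$ put
$$
\mathcal L(\rho)=E_{f\sim\rho}\mathcal L(f),\qquad \hat{\mathcal L}_N(\rho)=E_{f\sim\rho}\hat{\mathcal L}_N(f),\qquad \mathcal L^{(2)}(\rho)=E_{f,g\sim\rho}\,\mathcal L\Big(\frac{f+g}2\Big).
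$$
The predictor $(f+g)/2$ is a parallel connection, hence again an LTI state-space model. By convexity, $\mathcal L^{(2)}(\rho)$ is an upper bound on the loss of the deterministic mean predictor, whose error coefficients are $E_{f\sim\rho}H_k(f)$.

**Problem 2.1.** From $\mathbf s(0),\dots,\mathbf s(N-1)$, construct a predictor with small generalization loss, together with a high-probability upper bound on that loss.

## 3 PAC-Bayesian Framework

Fix a prior $\pi$ on $\Theta$ and $\lambda>0$, both independent of the data. A *posterior* is any distribution $\rho$ with $KL(\rho\|\pi)<\infty$. It may depend on the data.

**The Gibbs posterior.** Classical bounds lead to the quantities
$$
\hat F_\lambda=\min_\rho\Big\{\hat{\mathcal L}_N(\rho)+\frac{KL(\rho\|\pi)}\lambda\Big\},\qquad
F_\lambda=\min_\rho\Big\{\mathcal L(\rho)+\frac{KL(\rho\|\pi)}\lambda\Big\}. \tag{2}
$$
The first minimum is attained by the Gibbs posterior $\rho^{\rm Gibbs}_\lambda\propto e^{-\lambda\hat{\mathcal L}_N}\pi$. Those bounds also contain a moment generating function term of order $\lambda/N$, which rules out $\lambda$ proportional to $N$.

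**The aggregation posterior.** Let $\bar{\mathbf y}_\rho(t)=E_{f\sim\rho}\hat{\mathbf y}_f(t|0)$. Define the empirical variance of the predictions and the objective
$$
\hat V(\rho)=\frac1N\sum_{t=0}^{N-1}E_{f\sim\rho}\|\hat{\mathbf y}_f(t|0)-\bar{\mathbf y}_\rho(t)\|_2^2,\qquad
\hat J(\rho)=\hat{\mathcal L}_N(\rho)-\frac14\hat V(\rho)+\frac{KL(\rho\|\pi)}\lambda. \tag{3}
$$
Since $\hat V\le\hat{\mathcal L}_N$, we have $\hat J\ge0$. By Appendix A, the convex functional $\hat J$ has a unique minimizer $\hat\rho_\lambda$, which satisfies
$$
\frac{d\hat\rho_\lambda}{d\pi}(f)\propto\exp\Big(-\lambda\hat{\mathcal L}_N(f)+\frac\lambda{4N}\sum_{t=0}^{N-1}\|\hat{\mathbf y}_f(t|0)-\bar{\mathbf y}_{\hat\rho_\lambda}(t)\|_2^2\Big). \tag{4}
$$
The *optimization gap* of a posterior is
$$
\hat\Gamma(\rho)=\hat J(\rho)-\hat J(\hat\rho_\lambda)\ge0. \tag{5}
$$
Both $\hat V$ and $\hat\Gamma$ are determined by the data, $\rho$, $\pi$ and $\lambda$.

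## 4 Main Results

Let $\mathbf z_f$ be the vector obtained by stacking $\mathbf y(t)-\hat{\mathbf y}_f(t|0)$ for $0\le t<N$.

**Definition 4.1 (Constants $G$ and $T$).** Let $G>0$ and $T\ge0$ be any numbers such that, for all $f,g\in\mathcal F$,
$$
\kappa^2\|\mathbf E[\mathbf z_f\mathbf z_f^T]\|_2\le G,\qquad
\Big|\mathcal L\Big(\frac{f+g}2\Big)-\mathbf E\hat{\mathcal L}_N\Big(\frac{f+g}2\Big)\Big|\le\frac TN .
$$

**Remark 4.1 (Interpretation of the constants).** Let $\phi$ bound the operator norm of the spectral density $\sum_k\mathbf E[\mathbf s(k)\mathbf s(0)^T]e^{-ik\omega}$. By Lemma B.1, for every $N$ one may take
$$
G=\kappa^2\phi c_0^2,\qquad T=2\phi c_0c_1 .
$$
For Gaussian data, the number $\phi$ is therefore all that must be known about the generator. The constant $G$ plays the role of $\mu_{\max}(Q_e)G_e(\Theta)^2$ in Eringis et al. (2022), and $T$ accounts for the zero initial state.

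Fix $\delta\in(0,1)$ and $0<\lambda\le N/(400G)$, and write
$$
L_\delta=\ln\frac6\delta,\qquad \varepsilon=20\sqrt{\frac{\lambda G}N}\le1,\qquad
r_N(\rho)=2\sqrt{\frac{G\,\hat{\mathcal L}_N(\rho)L_\delta}N}+\frac{\varepsilon L_\delta}\lambda+\frac TN. \tag{6}
$$

**Theorem 4.1 (Bound for all posteriors).** Under Assumptions 2.1 and 2.2, there is an event of probability at least $1-\delta$ on which every posterior $\rho$ satisfies
$$
\big|\mathcal L(\rho)-\hat{\mathcal L}_N(\rho)\big|\le\varepsilon\Big(\frac14\hat V(\rho)+\hat\Gamma(\rho)\Big)+r_N(\rho). \tag{7}
$$

To compare with earlier bounds, note that $\hat J\ge0$ gives
$$
\tfrac14\hat V(\rho)+\hat\Gamma(\rho)\le\hat{\mathcal L}_N(\rho)+KL(\rho\|\pi)/\lambda .
$$
For fixed $\lambda$, the term $(KL+\ln\frac1\delta)/\lambda$ of Eringis et al. (2022, Theorem 4.1) is thus multiplied by $\varepsilon=O(N^{-1/2})$. More precisely, fix $k,r>0$ and take $\lambda=(k+L_\delta)/r$. If $N\ge400G\lambda$, then all posteriors with $KL(\rho\|\pi)\le k$ and $\hat{\mathcal L}_N(\rho)\le r$ satisfy
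$$
|\mathcal L(\rho)-\hat{\mathcal L}_N(\rho)|\le42\sqrt{Gr(k+L_\delta)/N}+T/N. \tag{8}
$$
This replaces the factor $D_2/\sqrt\delta$ of the Rényi bound by $\sqrt{k+L_\delta}$. It also removes the factor $(\ln N)^{3/2}$ of Petreczky et al. (2026a).

Inequality (8) ignores the fact that $\hat\Gamma$ vanishes at $\hat\rho_\lambda$. At that posterior only the variance term remains in (7), and averaging two draws removes it.

**Theorem 4.2 (Divergence-free bound and oracle inequality).** On the event of Theorem 4.1, every posterior $\rho$ satisfies
$$
\mathcal L^{(2)}(\rho)\le\hat{\mathcal L}_N(\rho)-\frac14\hat V(\rho)+\varepsilon\hat\Gamma(\rho)+r_N(\rho), \tag{9}
$$
$$
\mathcal L^{(2)}(\rho)\le F_\lambda+2\hat\Gamma(\rho)+\frac{L_\delta}\lambda+\frac{2T}N. \tag{10}
$$
In particular, for $\lambda=N/(400G)$ and $\hat\rho=\hat\rho_\lambda$, inequality (1) holds, and
$$
\mathcal L^{(2)}(\hat\rho)\le\min_\rho\Big\{\hat{\mathcal L}_N(\rho)+\frac{400G\,KL(\rho\|\pi)}N\Big\}+r_N(\hat\rho), \tag{11}
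$$
$$
\mathcal L^{(2)}(\hat\rho)\le\min_\rho\Big\{\mathcal L(\rho)+\frac{400G\,KL(\rho\|\pi)}N\Big\}+\frac{400GL_\delta+2T}N. \tag{12}
$$

Inequality (11) shows that the divergence has not been traded for a large empirical loss. The certified value competes with the empirical loss of every posterior, at a cost of order $KL/N$ in place of $\sqrt{KL/N}$. The empirical loss inside $r_N(\hat\rho)$ is at most $\frac43\hat F_\lambda$. Inequality (12) is an oracle inequality of the kind that Eringis et al. (2022) left for future work.

When averaging cannot improve on the best predictor of the class, one draw is enough.

**Corollary 4.1 (Realizable or convex classes).** Let $\mathcal L_0=\inf_{f\in\mathcal F}\mathcal L(f)$, and suppose that $\mathcal L(\frac{f+g}2)\ge\mathcal L_0$ for all $f,g\in\mathcal F$. On the event of Theorem 4.1,
$$
|\mathcal L(\hat\rho_\lambda)-\hat{\mathcal L}_N(\hat\rho_\lambda)|\le\frac52(F_\lambda-\mathcal L_0)+\frac{3L_\delta}{2\lambda}+\frac{5T}N+r_N(\hat\rho_\lambda).
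$$

The hypothesis holds if $\mathcal F$ is convex, or if it contains the optimal linear predictor based on $\mathbf w$.

In the following converse, all generators are Gaussian and satisfy the assumptions of Eringis et al. (2022). Moreover $\mathbf w=\mathbf u$, the prior is uniform, and $T=0$.

**Theorem 4.3 (Lower bounds).** Let $\tau\ge1$.

**(a)** There is a problem with one predictor $f$ and $G=1$ with the following property. For every $0<c<2$ there is $\delta\in(0,1)$ such that, for every $C$,
$$
\lim_{N\to\infty}\mathbf P\Big(\mathcal L(f)-\hat{\mathcal L}_N(f)>c\sqrt{G\hat{\mathcal L}_N(f)L_\delta/N}+C/N\Big)>\delta .
$$

**(b)** For every $M\ge2$ there is a problem with $G=2\tau$ and $M$ predictors, all of loss $2$, with the following property. For $\lambda=N/(400G)$,
$$
\lim_{M\to\infty}\liminf_{N\to\infty}\mathbf P\Big(\min\big\{\inf_\rho\mathcal L(\rho),\ \mathcal L^{(2)}(\rho_\lambda^{\rm Gibbs})\big\}\ge\hat F_\lambda+\sqrt{\frac{2G\ln M}N}\Big)=1 .
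$$

**(c)** Let $M\ge16$ and $N\ge\tau\ln M$. There are $M$ generators and a class of $M$ predictors, with $G=2\tau$, such that the following holds. For every learning rule returning a stable linear filter $\hat f$ of $\mathbf u$, inside or outside the class, one of the generators gives
$$
\mathbf P\Big(\mathcal L(\hat f)\ge\min_{f\in\mathcal F}\mathcal L(f)+\frac{G\ln M}{32N}\Big)\ge\frac12 .
$$

Part (a) shows that the leading constant $2$ in (1) is sharp, even when there is nothing to learn.

In part (b), the Gibbs posterior has $KL\le\ln M$ and empirical loss at most $\hat F_\lambda$. Hence the order of (8) is optimal among bounds that depend on the posterior only through its divergence and empirical loss. Part (b) also shows that (11) fails for a single draw from any posterior, and for two draws from the Gibbs posterior. For independent data, a related failure of exponential weights was found by Lecué and Mendelson (2013).

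Part (c) shows that the term $G\,KL/N$ in (12) is optimal up to a constant, including its dependence on $G$. Its proof adapts the argument of Tsybakov (2003) to coloured noise.

**Remark 4.2 (Unbounded classes).** The theorems can be applied to a sequence of classes, priors and values of $\lambda$, with $\delta/(j(j+1))$ in place of $\delta$ for the $j$th one. The index $j$ may then be chosen from the data. The classes defined by $\sum_k(1+k)\|H_k(f)\|_F\le j$ exhaust the stable LTI predictors of all orders.

## 5 Example

Let $\Theta=[0,1]^d$ with the uniform prior, and suppose that $\theta\mapsto\mathcal L(f_\theta)$ is $\Lambda$-Lipschitz in the maximum norm. The parametrization may be redundant, and the class may be misspecified. Take $\lambda=N/(400G)$.

The uniform distribution on a cube of side $1/N$ containing a minimizer has divergence $d\ln N$. Therefore
$$
F_\lambda-\mathcal L_0\le\frac{\Lambda+400G\,d\ln N}N .
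$$
By (12), with probability at least $1-\delta$,
$$
\mathcal L^{(2)}(\hat\rho)\le\mathcal L_0+\frac{400G(d\ln N+L_\delta)+\Lambda+2T}N .
$$
On the same event, (1) certifies this predictor with an error term in which $d$ does not appear.

If the class contains the optimal linear predictor, Corollary 4.1 bounds the ordinary gap $\mathcal L(\hat\rho)-\hat{\mathcal L}_N(\hat\rho)$ by $r_N(\hat\rho)+O((d\ln N+L_\delta)/N)$. For comparison, (8) with $k=d\ln N$ gives $O(\sqrt{d\ln N/N})$.

## 6 Conclusion

For stochastic LTI systems, the divergence in the PAC-Bayesian bound can be replaced by a posterior variance and an optimization gap. Both terms disappear for the average of two draws from the posterior (4), and this predictor attains the optimal oracle rate. The method relies on the quadratic loss and on a known upper bound $G$. Apart from the leading constant $2$, the numerical constants are not optimized, and we make no claim about tightness for small samples.

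## A Additional details: choice of the posterior

**Lemma A.1.** Let $f\mapsto a_f$ be a bounded measurable map into a finite-dimensional Euclidean space with norm $|\cdot|$. Put $\bar a_\rho=E_{f\sim\rho}a_f$ and, for $\beta>0$,
$$
J_\beta(\rho)=E_{f\sim\rho}|a_f|^2-\beta E_{f\sim\rho}|a_f-\bar a_\rho|^2+KL(\rho\|\pi)/\lambda .
$$
There is a posterior $\rho_*$, with density proportional to $\exp(-\lambda|a_f|^2+\lambda\beta|a_f-\bar a_{\rho_*}|^2)$ with respect to $\pi$, such that every posterior $\rho$ satisfies
$$
J_\beta(\rho)-J_\beta(\rho_*)=\beta|\bar a_\rho-\bar a_{\rho_*}|^2+KL(\rho\|\rho_*)/\lambda. \tag{13}
$$

*Proof.* For a vector $\mu$ define
$$
U_\mu(f)=|a_f|^2-\beta|a_f-\mu|^2,\qquad h(\mu)=-\frac1\lambda\ln E_{f\sim\pi}e^{-\lambda U_\mu(f)},\qquad \frac{d\rho_\mu}{d\pi}=e^{-\lambda(U_\mu-h(\mu))}.
$$
Then $KL(\rho\|\rho_\mu)=KL(\rho\|\pi)+\lambda E_\rho U_\mu-\lambda h(\mu)$. Also $E_\rho|a_f-\mu|^2=E_\rho|a_f-\bar a_\rho|^2+|\bar a_\rho-\mu|^2$. Together these give
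$$
J_\beta(\rho)=h(\mu)+\beta|\bar a_\rho-\mu|^2+KL(\rho\|\rho_\mu)/\lambda. \tag{14}
$$
Since $a_f$ is bounded, $h$ is smooth and tends to $-\infty$ at infinity. At a maximizer $\mu_*$, its gradient $2\beta(\bar a_{\rho_\mu}-\mu)$ vanishes. Thus $\rho_*=\rho_{\mu_*}$ has mean $\mu_*$, and (14) with $\mu=\mu_*$ gives (13). ∎

Taking $a_f=\mathbf z_f/\sqrt N$ and $\beta=1/4$ proves the existence and uniqueness of $\hat\rho_\lambda$, and formula (4).

The function $h(\mu)=\min_\rho\{E_\rho U_\mu+KL(\rho\|\pi)/\lambda\}$ is concave, so $\hat\rho_\lambda$ is found by a finite-dimensional concave maximization. An exact solution is unnecessary: by (14), every $\mu$ gives $\hat\Gamma(\rho)\le\hat J(\rho)-h(\mu)$.

## B Proofs

**Lemma B.1.** The values $G=\kappa^2\phi c_0^2$ and $T=2\phi c_0c_1$ satisfy Definition 4.1.

*Proof.* The covariance of the stacked data $\mathbf s(0),\dots,\mathbf s(N-1)$ is block Toeplitz and has norm at most $\phi$. The vector $\mathbf z_f$ is the image of the data under a block Toeplitz matrix of norm at most $\sum_k\|H_k(f)\|_2\le c_0$. This gives $G$.

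The coefficients $H_k$ of $(f+g)/2$ obey the same bounds $c_0,c_1$. At time $t$, its finite-past and infinite-past errors each have $L^2(\mathbf P)$ norm at most $\sqrt\phi\,c_0$. Their difference has norm at most $\sqrt\phi\sum_{k>t}\|H_k\|_F$. Their mean squares therefore differ by at most $2\phi c_0\sum_{k>t}\|H_k\|_F$. Summing over $t\ge0$ gives $T$. ∎

Let $\boldsymbol\xi$ be the stacked data vector, whitened on the range of its covariance. Then $\mathbf E\boldsymbol\xi\boldsymbol\xi^T=I$, and there are deterministic matrices $a_f$ such that, almost surely,
$$
\mathbf z_f=a_f\boldsymbol\xi\ \text{ for all }f,\qquad\text{and}\qquad\|a_f\|_2\le\sqrt G/\kappa .
$$
The next lemma is a form of the Hanson–Wright inequality. We include the block version of the proof of Rudelson and Vershynin (2013).

**Lemma B.2.** There is an absolute constant $C_0$ such that, for every symmetric $B$ with $2\kappa\|B\|_2<1$,
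$$
\ln\mathbf E\exp(\boldsymbol\xi^TB\boldsymbol\xi-\operatorname{tr}B)\le\frac{\kappa^2\|B\|_F^2}{1-2\kappa\|B\|_2}.
$$

*Proof.* For Gaussian noise, the left side equals $\sum_i(-\frac12\ln(1-2b_i)-b_i)$, where the $b_i$ are the eigenvalues of $B$. By the power series, each summand is at most $b_i^2/(1-2|b_i|)$.

For general noise we use two standard facts (Vershynin, 2018, Propositions 2.5.2 and 2.7.1). There is an absolute constant $C\ge1$ such that:

1. $\mathbf Ee^{v^T\boldsymbol\eta(t)}\le e^{C\psi^2\|v\|_2^2}$ for every $v$.
2. If $|Y|\le b\|\boldsymbol\eta(t)\|_2^2$ and $C\psi^2b\le1$, then $\mathbf Ee^{Y-\mathbf EY}\le e^{C\psi^4b^2}$.

Set $C_0=16C$. Jensen's inequality gives $\psi^2\ge1/\ln2$, so $\kappa\ge1$.

We have $\boldsymbol\xi=\sum_{t<N}U_t\boldsymbol\eta(t)$ in $L^2$, with $\sum_tU_tU_t^T=I$. By truncation of this series and Fatou's lemma, it suffices to treat $\boldsymbol\eta^TB'\boldsymbol\eta-\operatorname{tr}B'$. Here $\boldsymbol\eta$ stacks finitely many $\boldsymbol\eta(t)$, and both norms of $B'$ are at most those of $B$. Split this variable into its diagonal-block part $Y_1$ and its off-diagonal part $Y_2$.

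Fact 2 and independence give $\mathbf Ee^{2Y_1}\le e^{4C\psi^4\|B\|_F^2}\le e^{\kappa^2\|B\|_F^2}$.

For a uniformly random set $I$ of time indices, $Y_2=4E_I[\boldsymbol\eta_I^TB'_{I,I^c}\boldsymbol\eta_{I^c}]$. Fix $I$ and apply Fact 1 successively to the independent vectors $\boldsymbol\eta_I$ and $\boldsymbol\eta_{I^c}$. With independent standard Gaussian vectors $\mathbf g,\mathbf g'$, this gives
$$
\mathbf Ee^{8\boldsymbol\eta_I^TB'_{I,I^c}\boldsymbol\eta_{I^c}}\le\mathbf Ee^{\kappa\,\mathbf g^TB'_{I,I^c}\mathbf g'}=\prod_i(1-\kappa^2s_i^2)^{-1/2}\le e^{\kappa^2\|B\|_F^2},
$$
where $s_i\le1/(2\kappa)$ are the singular values of $B'_{I,I^c}$. Jensen's inequality over $I$ gives the same bound for $\mathbf Ee^{2Y_2}$. Cauchy–Schwarz then gives $\mathbf Ee^{Y_1+Y_2}\le e^{\kappa^2\|B\|_F^2}$. ∎

From now on let
$$
\alpha=0.3\,\varepsilon=6\sqrt{\lambda G/N}\le0.3 .
$$
For matrices $b,c$ of the same size as $a_f$, put
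$$
|b|^2=\frac{\|b\|_F^2}N,\qquad\Delta(b,c)=\frac{\operatorname{tr}(b^Tc)-\boldsymbol\xi^Tb^Tc\,\boldsymbol\xi}N .
$$

**Lemma B.3.** If $\|b\|_2,\|c\|_2\le2\sqrt G/\kappa$, then for either sign
$$
\mathbf E\exp\Big(\pm\frac\lambda\alpha\Delta(b,c)-\frac\lambda8|b|^2\Big)\le1 .
$$

*Proof.* Let $B$ be the symmetric part of $\mp\frac{\lambda}{\alpha N}b^Tc$. Since $\kappa\ge1$ and $\lambda G/N=\alpha^2/36$,
$$
2\kappa\|B\|_2\le\frac{8\lambda G}{\alpha N}=\frac{2\alpha}9\le\frac1{15},\qquad
\kappa^2\|B\|_F^2\le\frac{4\lambda^2G}{\alpha^2N}|b|^2=\frac\lambda9|b|^2 .
$$
Apply Lemma B.2 and note that $\frac{15}{14}\cdot\frac19\le\frac18$. ∎

**The reference distribution.** Define
$$
R(\rho)=E_{f\sim\rho}|a_f|^2,\qquad \hat R(\rho)=\hat{\mathcal L}_N(\rho),\qquad V(\rho)=E_{f\sim\rho}|a_f-\bar a_\rho|^2 .
$$
We have $\mathbf E\hat{\mathcal L}_N(\frac{f+g}2)=|\frac{a_f+a_g}2|^2$, and the average of this over $f,g\sim\rho$ is $R(\rho)-V(\rho)/2$. Definition 4.1 therefore gives
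$$
|\mathcal L(\rho)-R(\rho)|\le\frac TN,\qquad\Big|\mathcal L^{(2)}(\rho)-R(\rho)+\frac12V(\rho)\Big|\le\frac TN. \tag{15}
$$

Let $\rho_*$ be given by Lemma A.1 for the deterministic matrices $a_f$ and $\beta=1/8$. It minimizes $J_{1/8}=R-V/8+KL(\cdot\|\pi)/\lambda$ and does not depend on the sample.

We omit the argument $\rho$ and mark values at $\rho_*$ by a star. Set
$$
D=E_{f\sim\rho}E_{g\sim\rho_*}|a_f-a_g|^2=V+V_*+|\bar a_\rho-\bar a_{\rho_*}|^2,\qquad
S=\frac D8+\frac{KL(\rho\|\rho_*)+L_\delta}\lambda .
$$
By (13),
$$
S=J_{1/8}(\rho)-J_{1/8}(\rho_*)+\frac{V+V_*}8+\frac{L_\delta}\lambda. \tag{16}
$$
Finally, let $\zeta=\sqrt{GL_\delta/N}$.

**Lemma B.4.** With probability at least $1-\delta$, every posterior satisfies
$$
|(R-\hat R)-(R_*-\hat R_*)|\le\alpha S, \tag{17}
$$
$$
|V-\hat V|+|V_*-\hat V_*|\le\alpha S, \tag{18}
$$
$$
|R_*-\hat R_*|\le2\zeta\sqrt{R_*}+2\zeta^2. \tag{19}
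$$

*Proof.* Suppose that $\mathbf Ee^{Y(f,g)}\le1$ for all $f,g$. By Fubini's theorem and Markov's inequality, $E_{f,g\sim\rho_*}e^{Y(f,g)}\le e^{L_\delta}$ outside an event of probability at most $\delta/6$. Outside that event, the Donsker–Varadhan inequality gives, for all distributions $\nu$ on pairs,
$$
E_\nu Y\le KL(\nu\|\rho_*\otimes\rho_*)+L_\delta .
$$
We apply this to four exponents from Lemma B.3, always with $b=a_f-a_g$.

First take $c=a_f+a_g$, both signs, and $\nu=\rho\otimes\rho_*$. Then
$$
E_\nu\Delta(b,c)=(R-\hat R)-(R_*-\hat R_*),\qquad E_\nu|b|^2=D,
$$
and the divergence is $KL(\rho\|\rho_*)$. This proves (17).

Next take $c=b$, both signs, and $\nu=\rho\otimes\rho$. Then $E_\nu\Delta(b,b)=2(V-\hat V)$ and $E_\nu|b|^2=2V$, and the divergence is $2KL(\rho\|\rho_*)$. Hence
$$
|V-\hat V|\le\alpha\Big(\frac V8+\frac{KL(\rho\|\rho_*)+L_\delta/2}\lambda\Big).
$$
Add the same inequality at $\rho=\rho_*$ and use $V+V_*\le D$. This proves (18).

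Finally, $\hat R_*=\boldsymbol\xi^TB_*\boldsymbol\xi$, where $B_*=E_{f\sim\rho_*}a_f^Ta_f/N$ is positive semidefinite. Its trace is $R_*$ and its operator norm is at most $G/(\kappa^2N)$. Thus $\kappa^2\|B_*\|_F^2\le GR_*/N$. With $v=2GR_*/N$ and $q=2G/N$, Lemma B.2 gives
$$
\ln\mathbf Ee^{\pm t(\hat R_*-R_*)}\le\frac{vt^2}{2(1-qt)},\qquad 0<t<1/q .
$$
Under this bound, each of $\pm(\hat R_*-R_*)$ exceeds $\sqrt{2vL_\delta}+qL_\delta$ with probability at most $e^{-L_\delta}$ (Boucheron et al., 2013, Section 2.4). This proves (19).

We have excluded six events, each of probability at most $\delta/6$. ∎

The remaining upper-bound arguments are deterministic and take place on the event of Lemma B.4. The next lemma eliminates the unknown reference $\rho_*$.

**Lemma B.5.** Every posterior satisfies
$$
S\le1.6\Big(\frac14\min\{V,\hat V\}+\hat\Gamma+\frac{L_\delta}\lambda\Big), \tag{20}
$$
$$
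|R-\hat R|\le2\zeta\sqrt{\hat R}+1.75\,\alpha S. \tag{21}
$$

*Proof.* By definition, $\hat J=J_{1/8}-V/8-(R-\hat R)+(V-\hat V)/4$. Since $\hat\Gamma\ge\hat J(\rho)-\hat J(\rho_*)$, identity (16) gives
$$
\hat\Gamma\ge S-\frac{L_\delta}\lambda-\frac V4+\frac{V-\hat V}4-\frac{V_*-\hat V_*}4-\big[(R-\hat R)-(R_*-\hat R_*)\big].
$$
By (17) and (18), the right side is at least $(1-\frac54\alpha)S-L_\delta/\lambda-V/4$. If we first combine $-V/4+(V-\hat V)/4=-\hat V/4$, we get the same bound with $\hat V$ in place of $V$. As $1-\frac54\alpha\ge\frac58$, this proves (20).

For (21), note that $\zeta^2=\frac{\alpha^2}{36}\frac{L_\delta}\lambda$. Therefore
$$
\zeta^2\le\frac{\alpha S}{120},\qquad
2\zeta\sqrt D=\frac{\sqrt8\,\alpha}6\cdot2\sqrt{\frac D8\cdot\frac{L_\delta}\lambda}\le\frac{\sqrt8}6\,\alpha S .
$$
Minkowski's inequality in $L^2(\rho\otimes\rho_*)$ gives $\sqrt{R_*}\le\sqrt R+\sqrt D$. Since $1+\frac{\sqrt8}6+\frac1{60}<1.49$, inequalities (17) and (19) give
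$$
|R-\hat R|\le2\zeta\sqrt R+1.49\,\alpha S. \tag{22}
$$
It follows that $(\sqrt R-\zeta)^2\le\hat R+\zeta^2+1.49\alpha S\le\hat R+1.5\alpha S$. So $\sqrt R\le\sqrt{\hat R}+\zeta+\sqrt{1.5\alpha S}$, and
$$
2\zeta\sqrt R\le2\zeta\sqrt{\hat R}+\Big(\frac1{60}+2\sqrt{\frac{1.5}{120}}\Big)\alpha S\le2\zeta\sqrt{\hat R}+0.25\,\alpha S .
$$
Substituting this in (22) proves (21). ∎

**Proof of Theorem 4.1.** Insert (20) into (21). Since $1.75\cdot1.6\,\alpha=0.84\,\varepsilon$, we obtain from (15)
$$
|\mathcal L(\rho)-\hat{\mathcal L}_N(\rho)|\le\varepsilon\Big(\frac14\min\{V,\hat V\}+\hat\Gamma\Big)+r_N(\rho). \tag{23}
$$
This implies (7). ∎

**Proof of Theorem 4.2.** By (21) and (18),
$$
R-\frac V4\le\hat R-\frac{\hat V}4+2\zeta\sqrt{\hat R}+2\alpha S .
$$
By (20), $2\alpha S\le0.96\,\varepsilon(V/4+\hat\Gamma+L_\delta/\lambda)$. Since $\varepsilon\le1$, it follows that
$$
R-\frac V2\le\hat R-\frac{\hat V}4+2\zeta\sqrt{\hat R}+\varepsilon\Big(\hat\Gamma+\frac{L_\delta}\lambda\Big).
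$$
Together with (15), this proves (9).

Next, (16) and the nonnegativity of $KL(\rho\|\pi)$ and $V_*$ give $R\le J_{1/8}(\rho_*)+S-L_\delta/\lambda$. By the minimality of $\rho_*$ and (15), $J_{1/8}(\rho_*)\le F_\lambda+T/N$. Using (20), we get
$$
R-0.4V\le F_\lambda+1.6\,\hat\Gamma+0.6\frac{L_\delta}\lambda+\frac TN. \tag{24}
$$
Together with (15), this proves (10).

For $\lambda=N/(400G)$ we have $\varepsilon=1$. Moreover $\hat\Gamma(\hat\rho)=0$ and
$$
\hat{\mathcal L}_N(\hat\rho)-\hat V(\hat\rho)/4\le\hat J(\hat\rho)\le\hat F_\lambda .
$$
Hence (9) gives (1) and (11), and (10) gives (12). ∎

**Proof of Corollary 4.1.** Take $\rho=\hat\rho_\lambda$. The hypothesis and (15) give $R-V/2\ge\mathcal L_0-T/N$. Subtracting this from (24) yields
$$
V\le10(F_\lambda-\mathcal L_0)+6L_\delta/\lambda+20T/N .
$$
Insert this into (23). ∎

**Proof of Theorem 4.3.** Let $p=(\tau-1)/(\tau+1)$. Let $\mathbf v_0,\dots,\mathbf v_M$ be independent stationary Gaussian AR(1) processes with autocovariance $p^{|k|}$. Their spectral density has maximum $(1+p)/(1-p)=\tau$.

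In each construction below, $\mathbf s$ is a stable vector autoregression of order at most two with nonsingular innovation covariance. In companion form, $A_g$ is Schur and $A_g-K_gC_g$ is nilpotent, as required by Eringis et al. (2022). All predictors are memoryless, so $T=0$.

*(a)* Let $\mathbf y,\mathbf u$ be independent standard white noises and let $f=0$. Then $G=\mathcal L(f)=1$, and $\sqrt N(1-\hat{\mathcal L}_N(f))$ converges in law to $\sqrt2Z$, with $Z$ standard normal. The limit in question is
$$
\mathbf P(\sqrt2Z>c\sqrt{L_\delta})=\exp\big(-(c^2/4+o(1))L_\delta\big)\qquad\text{as }\delta\to0 .
$$
For $c<2$ and small $\delta$, this exceeds $\delta=6e^{-L_\delta}$.

*(b)* Let $\mathbf y=\mathbf v_0$ and $\mathbf u=(\mathbf v_1,\dots,\mathbf v_M)$, and let $f_j$ predict $\mathbf v_j(t)$. Then $G=2\tau$ is admissible and $\mathcal L(\rho)=2$ for every $\rho$. Writing $\rho_j=\rho(\{f_j\})$, we have
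$$
\mathcal L^{(2)}(\rho)=2-\tfrac12\Big(1-\sum_j\rho_j^2\Big)\ge2-\big(1-\max_j\rho_j\big).
$$
The squared errors of $f_i$ and $f_j$ at lag $k$ have covariance $2(1+\mathbb 1_{i=j})^2p^{2|k|}$. Put $\chi=\sum_{k\in\mathbb Z}p^{2|k|}=\frac{1+p^2}{1-p^2}\ge\frac\tau2$. For fixed $M$,
$$
\big(\sqrt N(2-\hat{\mathcal L}_N(f_j))\big)_{j=1}^M\ \Longrightarrow\ \big(\sqrt{2\chi}\,(Z_0+\sqrt3Z_j)\big)_{j=1}^M,
$$
where the $Z_j$ are independent standard normal variables. Indeed, every linear combination of the coordinates on the left is a centred Gaussian quadratic form with convergent variance and eigenvalues $O(N^{-1/2})$, so Lyapunov's theorem applies.

The coordinates of the limit are almost surely distinct. Hence the two smallest empirical losses differ by at least $N^{-3/4}$ with probability tending to one. On that event,
$$
\mathcal L^{(2)}(\rho^{\rm Gibbs}_\lambda)\ge2-Me^{-\lambda N^{-3/4}}=2-o(N^{-1/2}).
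$$
Also $\hat F_\lambda\le\min_j\hat{\mathcal L}_N(f_j)+(\ln M)/\lambda$, and $(\ln M)/\lambda=o(N^{-1/2})$.

Finally, as $M\to\infty$, the largest coordinate of the limit divided by $\sqrt{\ln M}$ converges in probability to $\sqrt{12\chi}\ge\sqrt{6\tau}>\sqrt{2G}$. This proves (b).

*(c)* Let $\mathbf u_j$ be the stationary solution of
$$
\mathbf u_j(t)=p\,\mathbf u_j(t-1)+(1-p)\mathbf v_j(t),\qquad 1\le j\le M .
$$
Its spectral density is at most $\tau$, and its variance is $(1+p^2)/(1+p)^2\in[\frac12,1]$.

Put $\gamma^2=\tau\ln M/(4N)\le1/4$, and let $f_j$ predict $\gamma\mathbf u_j(t)$. Let $P_j$ be the law of the sample when $\mathbf y=\gamma\mathbf u_j+\mathbf v_0$, and let $P_0$ be its law when $\mathbf y=\mathbf v_0$. All error spectra are at most $\tau(1+2\gamma^2)$, so $G=2\tau$ is admissible.

Given the inputs, $P_j$ and $P_0$ are Gaussian with the same AR(1) covariance. Therefore
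$$
KL(P_j\|P_0)=\frac{\gamma^2}2\,\mathbf E\Big[\mathbf u_j(0)^2+\sum_{t=1}^{N-1}\frac{(\mathbf u_j(t)-p\,\mathbf u_j(t-1))^2}{1-p^2}\Big]\le\frac{\gamma^2}2\Big(1+\frac N\tau\Big)\le\frac{\ln M}4 .
$$
By Fano's inequality, every estimator of $j$ errs, for some $j$, with probability at least $1-(\frac14\ln M+\ln2)/\ln M\ge\frac12$.

Under the $j$th generator, a filter $h$ of $\mathbf u$ with stationary output $\hat{\mathbf y}_h$ has loss
$$
\mathcal L(h)=1+\|\hat{\mathbf y}_h(0)-\gamma\mathbf u_j(0)\|_{L^2}^2,
$$
and the best loss in the class is $1$. The law of $\mathbf u$ does not depend on $j$, and the points $\gamma\mathbf u_j(0)$ are at mutual $L^2$ distance at least $\gamma$.

Estimate $j$ by the point nearest to the output of the learned filter. Whenever this estimate is wrong,
$$
\mathcal L(\hat f)-1\ge\frac{\gamma^2}4=\frac{G\ln M}{32N}.
$$
This proves (c). ∎
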